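# Optimal Choice of λ and of the Stepsizes in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** TD(λ) is commonly observed to learn fastest when λ lies strictly between 0 and 1. We prove that this holds asymptotically on every finite ergodic Markov chain, for the online tabular algorithm with optimally scheduled stepsizes normalized by the visit frequencies. The proof rests on an exact formula: the smallest attainable risk is the squared length of a trajectory of the associated ordinary differential equation (ODE). For homogeneous noise, we then determine the worst-case loss of efficiency at every λ and every discount factor γ. As γ → 1, the minimax choice over all quadratic losses satisfies $1-\lambda\sim\sqrt{2(1-\gamma)}$.

## 1 INTRODUCTION

The parameter of TD(λ) moves the algorithm from one-step bootstrapping to Monte Carlo estimation. Since the first experiments [15], intermediate values have usually given the best results, and explaining this fact is a long-standing question [2, 16].

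The available answers are partial. Singh and Dayan [14] derived exact recursions for the error and studied them numerically on particular chains. Kearns and Singh [9] obtained upper bounds for a phased version of the algorithm. Batch or phased temporal difference estimates have been compared with Monte Carlo in [3, 11], and the choice of the look-ahead under model misspecification is analysed in [5]. For stepsizes proportional to $1/n$, the asymptotic covariance is known to solve a Lyapunov equation [1, 4]. To our knowledge, none of these works locates the best λ of the online algorithm on a general chain.

Garcia and Serre [6] stressed that λ and the stepsizes have to be optimized together, and took the optimal gain matrix of the ODE method as a reference. After replacing the trace by an average, they were led to λ = 1 and to the stepsizes $1/(n\mu(s))$, where μ is the invariant distribution. Their criterion does not see the fluctuations of the trace, and it only covers stepsizes of order $1/n$.

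In this paper we keep their normalization by μ, but we treat the true trace and general vanishing stepsizes. We obtain three results.

- The best risk of TD(λ) over all stepsize schedules is the squared length of an explicit curve (section 3).
- On every ergodic chain and for every positive definite quadratic loss, this risk has a negative derivative at λ = 0 and a positive derivative at λ = 1. Neither endpoint is ever optimal (section 4).
- For homogeneous noise, we determine the worst-case ratio between this risk and that of the optimal gain (section 5).

With $T=1/(1-\gamma)$, this ratio has the following orders.

| Loss | TD(0) | TD(1) | Best λ | Best value of $1-\lambda$ |
|---|---|---|---|---|
| μ-weighted squared error | $T^{1/2}$ | $T$ | $T^{1/3}$ | of order $T^{-1/3}$ |
| Worst quadratic loss | $T$ | $T$ | $(1+o(1))\sqrt{T/2}$ | $(1+o(1))\sqrt{2/T}$ |

## 2 THE TD(λ) ALGORITHM AND ITS RISK

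A fixed policy defines a Markov chain $(s_n)$ on a finite set $S$ with at least two states. Its transition matrix $P$ is irreducible and aperiodic, with invariant distribution μ, and $M=\mathrm{diag}(\mu)$. The rewards $r_n$ are bounded. Given the past $\mathcal F_n=\sigma(s_0,r_0,\dots,s_n)$, the law of $(r_n,s_{n+1})$ depends only on $s_n$.

Let $V$ be the value function for a discount factor $0<\gamma<1$. The variable

$$\delta_n=r_n+\gamma V(s_{n+1})-V(s_n)$$

has conditional mean zero, and we write $\sigma^2(s_n)$ for its conditional variance. We assume that $\sigma^2$ is not identically zero.

Let $0\le\lambda\le1$ and $\beta=\gamma\lambda$, and let $e_s$ be the unit vector of state $s$. Starting from a fixed $V_0$ and from $z_{-1}=0$, online TD(λ) with accumulating trace performs

$$z_n=\beta z_{n-1}+e_{s_n},\qquad V_{n+1}=V_n+a_nM^{-1}z_n\big(r_n+\gamma V_n(s_{n+1})-V_n(s_n)\big).\tag{1}$$

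When μ is uniform, this is the usual rule with one stepsize common to all states.

A *schedule* gives, for each run length $N$, nonnegative stepsizes $a_0,\dots,a_{N-1}$. They may depend on $N$ and on the problem, but not on the observed trajectory. Put

$$u_n=a_n+\dots+a_{N-1}.$$

We only require that the stepsizes be uniformly bounded and that, as $N\to\infty$, we have $u_0\to\infty$ and $\max\{a_n:u_{n+1}\le U\}\to0$ for every $U$. This covers every sequence with $a_n\to0$ and $\sum a_n=\infty$, as well as small constant stepsizes adapted to $N$.

Let $W$ be symmetric positive definite. For a vector or a matrix $Y$, put $\|Y\|_W^2=\mathrm{tr}(Y^TWY)$. The *risk* of optimally tuned TD(λ) is

$$\mathcal R(\lambda)=\inf_{\text{schedules}}\ \liminf_{N\to\infty}\ N\,E\|V_N-V\|_W^2 .$$

We write $|\cdot|$ for the Euclidean norm and its operator norm. In sections 3 and 4, the positive constants $c,C$ may depend on the problem.

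## 3 THE RISK AS A LENGTH

In this section we compute $\mathcal R(\lambda)$. By (1), the error $x_n=V_n-V$ satisfies

$$x_{n+1}=x_n-a_nH_nx_n+a_n\xi_n,$$

where $H_n=M^{-1}z_n(e_{s_n}-\gamma e_{s_{n+1}})^T$ and $\xi_n=M^{-1}z_n\delta_n$. Both are bounded, and $E[\xi_n\mid\mathcal F_n]=0$.

### 3.1 Asymptotic moments of the trace

Let $G_\beta=(I-\beta P)^{-1}$ and $G=G_\gamma$, and define

$$K=(\gamma-\beta)PG_\beta,\qquad F=G_\beta(I-\gamma P)=I-K,\qquad p=\frac{1-\gamma}{1-\beta}.$$

Note that $F^{-1}=\lambda I+(1-\lambda)G$. Let also

$$v=\sum_{j\ge0}\beta^{2j}P^j\sigma^2,\qquad D=\mathrm{diag}(v/\mu),\qquad \Sigma_\lambda=G\,(D-\beta^2PDP^T)\,G^T .$$

**Proposition 1** *(moments of the trace)*

*(i) There is $\varrho<1$ such that $|E[H_n\mid\mathcal F_k]-F|\le C\varrho^{n-k}$ for all $n\ge k$.*

*(ii) $E[\xi_n\xi_n^T]$ converges to $\Omega=G_\beta D+DG_\beta^T-D=F\Sigma_\lambda F^T$.*

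*(iii) The derivative $\Sigma'_\lambda$ is positive semidefinite, with $\Sigma_0'=0$ and $\Sigma'_1\ne0$.*

**Proof:** We expand $z_n=\sum_i\beta^ie_{s_{n-i}}$.

(i) The terms with $i>(n-k)/2$ are geometrically small. By ergodicity, the conditional expectations of the others are geometrically close to their stationary values. The stationary values add up to $M^{-1}\sum_i\beta^iMP^i(I-\gamma P)=F$.

(ii) In the same way, $E[z_nz_n^T\sigma^2(s_n)]$ converges to its stationary value. The pair of lags $(j+i,j)$ contributes $\beta^{2j+i}MP^i\,\mathrm{diag}(P^j\sigma^2)$, and these contributions add up to $MG_\beta\,\mathrm{diag}(v)$. We add the transpose, remove the equal lags that have been counted twice, and multiply by $M^{-1}$ on both sides. This gives the first expression of Ω. It equals $G_\beta(D-\beta^2PDP^T)G_\beta^T$, and $FG=G_\beta$ gives the second.

(iii) For a function φ on $S$, let $\mathrm{Var}_y(\phi)$ be its variance under the law $s\mapsto\mu(s)P(s,y)/\mu(y)$ of the predecessor of $y$. From $v=\sigma^2+\beta^2Pv$ we get

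$$(M\phi)^T(D-\beta^2PDP^T)(M\phi)=\sum_s\mu(s)\sigma^2(s)\phi(s)^2+\sum_y\mu(y)\,\beta^2v(y)\,\mathrm{Var}_y(\phi).\tag{2}$$

Each $\beta^2v(y)$ is a power series in $\lambda^2$ with nonnegative coefficients and no constant term. By irreducibility it is not identically zero. Moreover some state has two predecessors, since otherwise $P$ would be a cyclic permutation and hence periodic. The three claims follow. □

Choose any square matrix $X$ with $XX^T=\Sigma_\lambda$. The ODE trajectory $u\mapsto e^{-uF}X$ joins $X$ to $0$ in the space of matrices. Its speed is

$$g(u)=\|Fe^{-uF}X\|_W ,$$

which does not depend on the choice of $X$.

Since $P$ does not increase $\|\cdot\|_M$, the operator norm of $K$ for this norm is at most $1-p$, and that of $e^{-uF}$ is at most $e^{-pu}$. On the other hand, $\mu^TF=p\mu^T$ and $\mu^T\Sigma_\lambda\mu\ge\mu^T\Sigma_0\mu>0$. Therefore, uniformly in λ,

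$$c\,e^{-pu}\le g(u)\le C\,e^{-pu}.\tag{3}$$

### 3.2 Asymptotic approximation of the error

The next result uses the classical martingale decomposition of Markovian noise [1]. We give the proof because no regularity of the stepsizes is assumed.

**Proposition 2** *(end of a run)*

*Fix $U$, and consider indices $m<N$ with $u_m\le U$. Let $\bar a=\max_{m\le n<N}a_n$. Then, uniformly as $m\to\infty$ and $\bar a\to0$,*

$$E\|x_N\|_W^2=(1+o(1))\Big(E\|e^{-u_mF}x_m\|_W^2+\sum_{n=m}^{N-1}a_n^2\,g(u_n)^2\Big).\tag{4}$$

**Proof:** Constants may depend on $U$. Put $\omega^2=\sum_{n=m}^{N-1}a_n^2$ and $b^2=E|x_m|^2+\omega^2$, so that $\omega\le b$ and $\omega^2\le U\bar a$. The $\xi_n$ are orthogonal in $L^2$, so Gronwall's lemma gives $\|x_n\|_{L^2}\le Cb$ for $m\le n\le N$.

Fix such an $n$. For $m\le k\le n$, let

$$Z_k=\sum_{j=k}^{n-1}a_jE[H_j-F\mid\mathcal F_k].$$

Then $\Delta_k=a_k(H_k-F)+Z_{k+1}-Z_k$ has conditional mean zero given $\mathcal F_k$. By proposition 1, $|Z_k|$ and $|\Delta_k|$ are at most $C\sum_{j=k}^{n-1}a_j\varrho^{j-k}$. By Young's convolution inequality, the squares of these deterministic bounds add up to at most $C\omega^2$. Summation by parts gives

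$$\sum_{k=m}^{n-1}a_k(H_k-F)x_k=Z_mx_m+\sum_{k=m}^{n-1}\Delta_kx_k+\sum_{k=m}^{n-1}Z_{k+1}(x_{k+1}-x_k).$$

The first two terms have $L^2$ norm at most $C\omega b$, the second by orthogonality. Since $\|x_{k+1}-x_k\|_{L^2}\le Ca_k(1+b)$, the third has norm at most $C\omega^2(1+b)$. The whole sum is thus $O(\sqrt{\bar a}\,b)$ in $L^2$.

Now let $y_m=x_m$ and $y_{n+1}=(I-a_nF)y_n+a_n\xi_n$. A second application of Gronwall's lemma gives $\|x_N-y_N\|_{L^2}\le C\sqrt{\bar a}\,b$. The products of the matrices $I-a_nF$ differ from the corresponding exponentials by $O(\bar a)$. Hence, in $L^2$,

$$x_N=e^{-u_mF}x_m+\sum_{n=m}^{N-1}a_ne^{-u_nF}\xi_n+O(\sqrt{\bar a}\,b).$$

The displayed terms are orthogonal, and $E[\xi_n\xi_n^T]\to\Omega$. Thus $E\|x_N\|_W^2$ equals the bracket in (4) up to $o(b^2)$. This bracket is at least $cb^2$, because $W$ is positive definite, $e^{-uF}$ is invertible and $g$ is bounded below on $[0,U]$. □

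### 3.3 Optimal stepsizes

**Proposition 3** *(length formula)*

*(i) For $a_n=\alpha/(n+1)$,*

$$\lim_{N\to\infty}N\,E\|x_N\|_W^2=\int_0^\infty\alpha e^{u/\alpha}g(u)^2\,du,$$

*and this limit is finite if and only if $\alpha p>1/2$.*

*(ii) Over all schedules,*

$$\mathcal R(\lambda)=\Big(\int_0^\infty g(u)\,du\Big)^2.\tag{5}$$

*The value is unchanged if $\liminf$ is replaced by $\limsup$ in the definition of $\mathcal R$.*

**Proof:** (i) The criterion for finiteness follows from (3). Apply (4) with $m=\lceil Ne^{-U/\alpha}\rceil$. After multiplication by $N$, its sum converges to $\int_0^U\alpha e^{u/\alpha}g^2$. Letting $U\to\infty$ gives the lower bound, and settles the case $\alpha p\le1/2$.

Suppose now that $\alpha p>1/2$, and put $\epsilon_n=nE\|x_n\|_M^2$. Formula (4), applied with $W=M$ between $\lfloor n/2\rfloor$ and $n$, gives

$$\epsilon_n\le\big(2^{1-2\alpha p}+o(1)\big)\epsilon_{\lfloor n/2\rfloor}+C .$$

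So $\epsilon_n$ is bounded. With $m$ as above, $N$ times the first term of (4) is then asymptotically at most $Ce^{-(2p-1/\alpha)U}$, with $C$ independent of $U$. This vanishes as $U\to\infty$.

(ii) Take any schedule and any $U$, and let $m$ be the last index with $u_m\ge U$. The conditions on schedules give $\bar a\to0$, $u_m\to U$ and $m\to\infty$. By (4) and the Cauchy–Schwarz inequality,

$$N\,E\|x_N\|_W^2\ge(1-o(1))\Big(\sum_{n=m}^{N-1}a_ng(u_n)\Big)^2\longrightarrow\Big(\int_0^Ug\Big)^2 .$$

Conversely, fix $0<\eta<1$ and $U$. Use $a_n=1/(p(n+1))$ before $m=\lfloor\eta N\rfloor$, so that $E|x_m|^2\le C/m$ by (i). Then choose $U=u_m>\dots>u_N=0$ so that all the integrals $\int_{u_{n+1}}^{u_n}g$ are equal. These last stepsizes are $O(1/N)$, and (4) gives

$$\limsup_{N\to\infty}N\,E\|x_N\|_W^2\le\frac{Ce^{-2pU}}{\eta}+\frac1{1-\eta}\Big(\int_0^Ug\Big)^2,$$

with $C$ independent of $U$ and η. Let $U\to\infty$, and then $\eta\to0$. □

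A curve is at least as long as its chord, so

$$\mathcal R(\lambda)\ge\mathrm{tr}(W\Sigma_\lambda)\ge\mathrm{tr}(W\Sigma_0)=:\mathcal R^* .$$

Here $\Sigma_0=G\,\mathrm{diag}(\sigma^2/\mu)\,G^T$ is the asymptotic covariance under the optimal gain $GM^{-1}$ considered in [6]. It is also reached by averaging the iterates of TD(0) [13], and it is the usual efficiency benchmark for this problem (see [10] for the generative model).

The iterate of TD(λ) therefore loses efficiency in exactly two ways: its ODE trajectory is not straight, and its random trace lengthens the chord.

## 4 OPTIMIZING λ ON A GIVEN CHAIN

We now show that these two losses move in opposite directions with λ, and that each of them is flat at one end of the interval.

### 4.1 Optimal schedules

**Proposition 4** *(the best λ is interior)*

*For every problem of section 2 and every positive definite $W$, the function $\mathcal R$ is continuously differentiable on $[0,1]$, and*

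$$\mathcal R'(0)<0<\mathcal R'(1).$$

*In particular, every minimizer of $\mathcal R$ lies strictly between 0 and 1.*

**Proof:** Write $g^2=\mathrm{tr}\big(WFe^{-uF}\Sigma_\lambda(Fe^{-uF})^T\big)$. By (3), $|\partial_\lambda g|\le C(1+u)e^{-(1-\gamma)u}$, so we may differentiate under the integral in (5). We get $(\sqrt{\mathcal R})'=I_1+I_2$, where $I_1$ comes from the variation of $F$ and $I_2$ from that of $\Sigma_\lambda$. Both are continuous on $[0,1]$.

The second term is

$$I_2=\int_0^\infty\frac{\mathrm{tr}\big(WFe^{-uF}\Sigma'_\lambda(Fe^{-uF})^T\big)}{2g(u)}\,du .$$

By proposition 1, $I_2(0)=0$ and $I_2(1)>0$.

To compute $I_1$ for $\lambda<1$, keep $X$ fixed and put $k(u)=Fe^{-uF}X$. A dot denotes differentiation in $u$, so that $\dot k=-Fk$. From $F^{-1}=\lambda I+(1-\lambda)G$ we obtain $(1-\lambda)\partial_\lambda F=F-F^2$, and therefore

$$(1-\lambda)\,\partial_\lambda k=(I-uF)(I-F)k=\frac{d}{du}(uk)+\frac{d}{du}(u\dot k).$$

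Let $t=k/g$ be the unit tangent. For the scalar product associated with $\|\cdot\|_W$, we have $I_1=\int\langle t,\partial_\lambda k\rangle\,du$. The first derivative above contributes $\int\frac d{du}(ug)\,du=0$. We integrate the second by parts, using $\langle\dot t,\dot k\rangle=g\|\dot t\|_W^2$. This gives

$$I_1=-\frac1{1-\lambda}\int_0^\infty u\,g(u)\,\|\dot t(u)\|_W^2\,du .\tag{6}$$

Now $g\dot t$ is the component of $\dot k$ orthogonal to $k$, which is also that of $Kk$. Since $K=O(1-\lambda)$, formula (6) gives $I_1=O(1-\lambda)$, and so $I_1(1)=0$.

At λ = 0, take $X=G\,\mathrm{diag}(\sigma/\sqrt\mu)$, so that $k(0)=\mathrm{diag}(\sigma/\sqrt\mu)$. If $\dot t(0)$ were zero, $Pk(0)$ would be a multiple of $k(0)$. A state $y$ with $\sigma(y)>0$ could then not be entered from any other state, which contradicts irreducibility. Hence $I_1(0)<0$. □

Formula (6) shows that increasing λ always shortens the ODE trajectory issued from a given point. This explains why a criterion based on the mean trace favours λ = 1, as in [6]. That choice is indeed optimal when $z_n$ is replaced by its exact conditional mean, as with source traces or expected traces [12, 18], because $I_2$ then disappears.

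For the true trace, λ = 1 cannot be rescued by multiplying the stepsizes by further factors $\alpha(s)>0$. The lower bound of proposition 3 holds with the same proof, and the matrix $F^{-1}\Omega F^{-T}$ is unchanged. The risk thus remains at least $\mathrm{tr}(W\Sigma_1)=\mathcal R(1)$.

### 4.2 Stepsizes proportional to 1/n

The same conclusion holds within the classical family $a_n=\alpha/(n+1)$. There the stepsize can be matched to λ by a rule that does not depend on the chain.

**Proposition 5** *(interplay between λ and the stepsize)*

*Let $\alpha_0>1/(2(1-\gamma))$, and put*

$$\alpha=\lambda+(1-\lambda)\alpha_0,\qquad\theta=\frac{(1-\lambda)\alpha_0}{\alpha},\qquad Y=I-\frac{G}{\alpha_0}.$$

*With the stepsizes $\alpha/(n+1)$,*

$$\lim_{N\to\infty}N\,E\|x_N\|_W^2=\sum_{j\ge0}\theta^{2j}\,\mathrm{tr}\big(WY^j\Sigma_\lambda (Y^j)^T\big).$$

*This function of λ has a negative derivative at 0 and a positive derivative at 1.*

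**Proof:** We have $1/p=\lambda+(1-\lambda)/(1-\gamma)<2\alpha$. By proposition 3, the limit is $\mathrm{tr}(W\Xi)$, where

$$(\alpha F-\tfrac12I)\,\Xi+\Xi\,(\alpha F-\tfrac12I)^T=\alpha^2F\Sigma_\lambda F^T .$$

Multiply by $(\alpha F)^{-1}=I-\theta Y$ on the left and by its transpose on the right. This gives $\Xi=\Sigma_\lambda+\theta^2Y\Xi Y^T$. The eigenvalues of $\alpha_0(I-\gamma P)$ have real part greater than $1/2$, so $Y$ has spectral radius less than 1. The series follows, and it can be differentiated term by term.

At λ = 0 we have $\theta=1$, $\theta'=-1/\alpha_0$ and $\Sigma_0'=0$. No term has a positive derivative. The term $j=1$ has a negative one, since $YX=0$ would again make $Pk(0)$ a multiple of $k(0)$.

At λ = 1 we have $\theta=0$, and the derivative is $\mathrm{tr}(W\Sigma_1')>0$. □

Thus every version of TD(0) with finite risk in this family is improved by a small λ. The best version of TD(1) has α = 1, and it is improved by decreasing λ.

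## 5 OPTIMIZING λ IN THE WORST CASE

Proposition 4 does not say how much is gained, nor which λ to use when only γ is known. To answer these questions, we assume that $\sigma^2$ is constant, and without loss of generality equal to 1. By (2), if $\sigma^2$ varies across states by a given factor, the ratio $\mathcal R(\lambda)/\mathcal R^*$ changes by at most that factor. In this section $c$, $C$ and the constants implied by $\asymp$ are universal.

We change coordinates by $M^{1/2}$ and keep the same letters. Then $P$ is a nonnegative matrix with $|P|\le1$, the loss $W=M$ becomes the Frobenius norm $\|\cdot\|_{\mathrm F}$, and

$$\Sigma_\lambda=GQG^T,\qquad Q=I+\beta^2B\,(I-PP^T),\qquad B=\frac1{1-\beta^2}.$$

We have $F=f(P)$ and $Fe^{-uF}=k_u(P)$, where

$$f(\zeta)=\frac{1-\gamma\zeta}{1-\beta\zeta},\qquad k_u(\zeta)=f(\zeta)e^{-uf(\zeta)}.$$

Put $q=(1+\gamma)/(1+\beta)\in[1,2]$ and $\kappa=(q-p)/2=B(\gamma-\beta)\le1$. For $\zeta=e^{i\vartheta}$, define $\varphi$ by $e^{i\varphi}=(\zeta-\beta)/(1-\beta\zeta)$. A direct calculation gives

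$$f(\zeta)=\frac{p+q}2-\kappa e^{i\varphi},\qquad\frac{d\vartheta}{|1-\beta\zeta|^2}=B\,d\varphi .\tag{7}$$

We write $\oint$ for the mean over $\vartheta$.

The upper bounds will come from (5) and the Cauchy–Schwarz inequality. For every positive probability density $w$ on $(0,\infty)$,

$$\mathcal R(\lambda)\le\int_0^\infty\frac{g(u)^2}{w(u)}\,du.\tag{8}$$

The lower bounds will use *layered cycles*. Such a chain has $m$ layers of $L\ge2$ states, arranged in a cycle. With probability $1-\eta$ it moves to a uniform state of the next layer, and with probability $\eta>0$ to a uniform state of $S$. The rewards are independent random signs.

The matrix $P$ is then doubly stochastic and normal. Its eigenvalues are $1$, the numbers $(1-\eta)\zeta$ with $\zeta^m=1$ and $\zeta\ne1$, and $0$ with multiplicity $m(L-1)$. If $W$ acts as a scalar $W_\zeta$ on each eigenspace, then

$$\mathcal R^*=\sum_\zeta\frac{W_\zeta}{|1-\gamma\zeta|^2},\qquad g(u)^2=\sum_\zeta\frac{W_\zeta}{|1-\gamma\zeta|^2}\,B(1-\beta^2|\zeta|^2)\,|k_u(\zeta)|^2,\tag{9}$$

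where the sums run over the eigenvalues with multiplicity.

### 5.1 Mean squared error

**Proposition 6** *(cube-root law)*

*For the loss $W=M$, and for all γ and λ,*

$$\sup_{\text{chains}}\frac{\mathcal R(\lambda)}{\mathcal R^*}\ \asymp\ \sqrt{\frac{1-\gamma\lambda}{1-\gamma}}+\frac1{1-\gamma\lambda}.$$

*For each γ, a single chain attains this order for all λ. The minimum over λ has order $(1-\gamma)^{-1/3}$, and it is reached for $1-\gamma\lambda\asymp(1-\gamma)^{1/3}$.*

**Proof:** The right-hand side has the order of $p^{-1/2}+B$.

*Upper bound.* Let $\chi_j(u)=e^{-u}u^j/j!$ and $Y_j=K^jG_\beta$. The matrices $Y_j$ are nonnegative and add up to $G$. We have $e^{-uF}=\sum_j\chi_j(u)K^j$ and $BK^{j+1}=\kappa PY_j$. Since $\Omega=B(G_\beta+G_\beta^T-I)$, we obtain, for the Frobenius scalar product,

$$g^2\le2B\langle e^{-uF}G_\beta,e^{-uF}\rangle\le2Be^{-u}\sum_i\chi_i\,\mathrm{tr}\,Y_i+2\sum_{i,j}\chi_i\chi_{j+1}\langle Y_i,PY_j\rangle .\tag{10}$$

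We apply (8) with

$$w=\tfrac12(e^{-u}+w_1),\qquad w_1(u)=\sqrt{\frac{p}{2\pi u}}\;e^{-pu/2}.$$

The first sum in (10) contributes at most $4B\,\mathrm{tr}\,G$. This is at most $4B\|G\|_{\mathrm F}^2$, because the diagonal entries of $G$ are at least 1.

For the second sum, put $\tau=(1-p/2)^{-1/2}\le1+p/2$. The Poisson probabilities satisfy $\sqrt u\,\chi_i(u)\le1$, so

$$\int\frac{\chi_i^2}{w_1}\,du\le Cp^{-1/2}\int\chi_i\,e^{pu/2}\,du=Cp^{-1/2}\tau^{2i+2}.$$

By the Cauchy–Schwarz inequality, $\int\chi_i\chi_{j+1}/w\le Cp^{-1/2}\tau^{i+j}$. All the scalar products in (10) are nonnegative. The second sum therefore contributes at most $Cp^{-1/2}\langle\tilde G,P\tilde G\rangle$, where

$$\tilde G=\sum_i\tau^iY_i=\big(I+(\tau-1)K(I-\tau K)^{-1}\big)G .$$

Since $\tau|K|\le1-p/2$, we have $\|\tilde G\|_{\mathrm F}\le2\|G\|_{\mathrm F}$. As $\mathcal R^*=\|G\|_{\mathrm F}^2$, the upper bound follows.

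*Lower bound.* Take a layered cycle with $L-1=\lceil1/(1-\gamma^2)\rceil$, and let $m\to\infty$ and $\eta\to0$. By (9), $\mathcal R^*/m$ tends to

$$L-1+\frac1{1-\gamma^2}\ \le\ \frac3{1-\gamma^2}=\frac{3B}{pq}.$$

By (7), $g(u)^2/m$ tends to

$$(L-1)Be^{-2u}+\frac{Be^{-2pu}}{2\pi}\int_{-\pi}^{\pi}e^{-2\kappa u(1-\cos\varphi)}d\varphi .$$

The convergence is uniform for $0\le\lambda\le1$ and $0\le u\le1/(1-\gamma)$.

Keeping the first term and integrating $g$ over $[0,1]$ gives $\mathcal R/\mathcal R^*\ge cB$. The second term is at least $cBe^{-2pu}(1+u)^{-1/2}$. Keeping it and integrating $g$ over $[0,1/p]$ gives $\mathcal R/m\ge cBp^{-3/2}$, and thus $\mathcal R/\mathcal R^*\ge cp^{-1/2}$.

The last claim follows by balancing the two terms. □

A polynomial advantage of traces over TD(0) requires a nonreversible chain. Indeed, suppose that the chain is reversible and that λ = 0. Then $F$ is symmetric with spectrum in $[p,2]$. Taking $w$ proportional to $e^{-pu}/(1+u)$ in (8) gives $\mathcal R(0)\le C\log(1+1/p)\,\mathcal R^*$. This logarithm is familiar from stepsize schedules for least squares [7] and from the lengths of gradient flows [8].

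### 5.2 General quadratic losses

For choosing actions, differences of values matter more than their common level. It is then natural to ask for efficiency in every direction. Let $\Phi(\gamma,\lambda)$ be the supremum of $\mathcal R(\lambda)/\mathcal R^*$ over all chains and all positive definite $W$, and put

$$A=\frac{(p+q)^2}{4pq}=\frac{(1-\gamma\beta)^2}{(1-\gamma^2)(1-\beta^2)} .$$

**Proposition 7** *(square-root law)*

*(i) For all γ and λ, $\ \frac12(A+B)\le\Phi(\gamma,\lambda)\le C(A+B)$.*

*(ii) If $A\to\infty$ and $B\to\infty$, then $\Phi(\gamma,\lambda)\sim A+B$.*

*(iii) The sum $A+B$ is minimal at*

$$\lambda^*=\frac1{1+\sqrt{1-\gamma^2}} .$$

*As γ → 1, we have $\inf_\lambda\Phi\sim\Phi(\gamma,\lambda^*)\sim1/\sqrt{2(1-\gamma)}$. A choice $\lambda(\gamma)$ achieves this equivalent if and only if $1-\lambda\sim\sqrt{2(1-\gamma)}$.*

**Proof:** Let $h=2pq/(p+q)$. Then $p\le h\le q$, $h<2p$ and $Ah\ge1/2$. By (7), on the unit circle,

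$$|f|^2=Ah\,(2\,\mathrm{Re}f-h).\tag{11}$$

*Lower bounds.* Choose $\zeta_0$ on the unit circle with $\mathrm{Re}f(\zeta_0)=h$, so that $|f(\zeta_0)|^2=Ah^2$. Take layered cycles with $m\to\infty$ and $\eta\to0$, and choose $W$ in (9) so that $\mathcal R^*=1$.

In the limit, we give the share $B/(A+B)$ of $\mathcal R^*$ to the eigenvalue 0, and the share $A/(A+B)$ to a conjugate pair tending to $\zeta_0,\bar\zeta_0$. By Fatou's lemma,

$$\Phi\ge\frac1{A+B}\Big(\int_0^\infty\sqrt{A^2h^2e^{-2hu}+B^2e^{-2u}}\;du\Big)^2 .$$

The integral is at least $(A+B)/\sqrt2$, which gives the lower bound in (i). For every $U$ it is also at least $B(1-e^{-U})+Ae^{-hU}$. When $A\to\infty$ we have $h\to0$, and $U=h^{-1/2}$ gives the lower bound in (ii).

*Upper bounds.* We apply (8) with a density that depends neither on the chain nor on $W$:

$$w(u)=\frac{Be^{-u}+Ahe^{-hu}}{A+B}.$$

Since $G$ commutes with $k_u(P)$, we get $\mathcal R\le|Z|\,\mathcal R^*$, where

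$$Z=\int k_u(P)\,Q\,k_u(P)^T\,\frac{du}{w(u)} .$$

To bound $|Z|$ we may assume that $|P|<1$, by multiplying $P$ by a factor that increases to 1. Define

$$\psi(\zeta)=\int\frac{|k_u(\zeta)|^2}{w(u)}\,du,\qquad\Delta=\oint\!\int\frac{|k_u(\zeta)-e^{-u}|^2}{w(u)}\,du,\qquad\rho=\frac{B\Delta}{A+B}.$$

By (11), $\psi\le A+B$ on the unit circle. Since $k_u(0)=e^{-u}$, we also have $B\psi(0)\le A+B$ and $\oint\psi=\psi(0)+\Delta$.

We now use the standard shift model of a contraction [17]. To a vector $x$, associate

$$x_j=(I-PP^T)^{1/2}(P^T)^jx,\qquad x(\zeta)=\sum_{j\ge0}x_j\zeta^{-j}.$$

A telescoping sum gives $\sum_j|x_j|^2=|x|^2$. For $y=k_u(P)^Tx$, the vector $y_j$ is the coefficient of $\zeta^{-j}$ in $k_u(\zeta)x(\zeta)$. Moreover, $y^TQy\le\sum_j|y_j|^2+B|y_0|^2$.

Take $|x|=1$ and put $\ell=|x_0|$. Then

$$\sum_j|y_j|^2\le\oint|k_u|^2|x(\zeta)|^2,\qquad|y_0|\le\ell e^{-u}+\Big(\oint|k_u-e^{-u}|^2\Big)^{1/2}.$$

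We integrate against $du/w$, separate $x_0$ from the rest of $x(\zeta)$, and apply Minkowski's inequality. This gives

$$\frac{x^TZx}{A+B}\le\Big(\sqrt{1-\ell^2}+\sqrt{\tfrac{1+\rho}B}\Big)^2+\big(\ell+\sqrt\rho\big)^2\le\Big(1+\sqrt{\rho+\tfrac{1+\rho}B}\Big)^2 .$$

It remains to show that ρ is bounded, and that it tends to 0 in case (ii). If λ = 1, then ρ = 0. Otherwise (7) gives $B|f-1|^2d\vartheta=\kappa^2d\varphi$, and so

$$\rho=\frac{\kappa^2}{2\pi}\int_{-\pi}^\pi J(\varphi)\,d\varphi,\qquad J=\int_0^\infty\Big|\frac{fe^{-uf}-e^{-u}}{f-1}\Big|^2\frac{du}{Be^{-u}+Ahe^{-hu}} .$$

The modulus of the difference quotient is at most $(1+2u)e^{-u\min(1,\mathrm{Re}f)}$. If $|f-1|\le1/4$, this gives $J\le C/B$. If $|f-1|>1/4$, then

$$J\le\frac{32(\psi+\psi(0))}{A+B}\le64 .$$

Hence $\rho\le C$, which proves (i).

When $A,B\to\infty$, we have $p\to0$, $h\to0$ and $q\to1$. For fixed $\varphi\ne0$, $\mathrm{Re}f$ tends to $(1-\cos\varphi)/2>0$. The integrand of $J$ is then dominated by an integrable function, because $Ah\ge1/2$, and it tends to 0 because $B\to\infty$. Thus $J(\varphi)\to0$, and $\rho\to0$ by bounded convergence. This proves (ii).

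*Minimization.* Write $\gamma=\tanh a$ and $\beta=\tanh b$. Then $A=\cosh^2(a-b)$ and $B=\cosh^2b$, so that

$$A+B=1+\cosh a\,\cosh(a-2b).$$

The minimum is at $b=a/2$, that is, at $\lambda=\lambda^*$. It equals $1+1/\sqrt{1-\gamma^2}$.

Let γ → 1. By (i), any choice of λ with $\Phi=O(\cosh a)$ keeps $a-2b$ bounded. Then $A,B\to\infty$, and (ii) applies. Such a choice is therefore asymptotically optimal exactly when $a-2b\to0$. This means $(1-\beta)^2\sim2(1-\gamma)$, which is the stated condition on λ. □

For γ = 0.9, 0.99 and 0.999, the formula gives $\lambda^*\approx0.70$, $0.88$ and $0.96$. These values lie in the range that is commonly chosen by experiment. One can also note that $2\lambda^*$ is Young's optimal over-relaxation factor for a Jacobi spectral radius γ [19].

## 6 CONCLUSION

We have shown that the best asymptotic risk of TD(λ) is the squared length of an ODE trajectory. Increasing λ straightens this trajectory and adds noise. The noise is of second order near λ = 0, and the excess length is of second order near λ = 1, so the optimum is interior on every ergodic chain. In the worst case, an intermediate λ gains a power of the horizon over both TD(0) and TD(1), even when all of them use their best schedules.

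These results are asymptotic in the number of transitions. They concern the last iterate of the tabular algorithm, with accumulating trace and constant λ, and they treat μ as known. The laws of section 5 also assume comparable noise levels across states. We do not claim that $\mathcal R$ has a single local minimum.

We do not know whether TD(0) is still always improved by a constant λ > 0 once a separate stepsize factor is tuned for each state. The replacing trace, for which we have no analogue of (2), also remains to be treated.
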